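\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\V}{\mathbf{V}}
\newcommand{\Pa}{\mathsf{Pa}}
\newcommand{\Fa}{\mathsf{Fa}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\one}{\mathbf{1}}

\title{Local Experiments are Sufficient for Polynomial Regret\\ in Generic Confounded Causal Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A causal bandit with latent confounders can have exponentially many possibly optimal arms, even when its graph is sparse. Existing guarantees for general discrete mechanisms pay for this, either through the number of such arms or through a factor exponential in the size of a confounded component. We show that, for finite-state confounders and a broad class of graphs, only degenerate mechanisms force this cost. We consider bounded-degree graphs on $n$ variables in which either the bidirected edges are locally tree-like or the observed alphabet is large compared with the latent one. Confounded components may have any size. We prove that, generically, every interventional distribution is a rational function of $O(n)$ probabilities, each measurable by intervening on a bounded number of variables. Under a local gap condition, this formula amplifies estimation errors by a factor only linear in $n$. We obtain an algorithm that is told neither the graph nor the gap and has regret $\widetilde O(n^{5/4}\sqrt T)$ when the gap is constant. We also prove that a random perturbation supplies the gap: if the probability tables of an arbitrary model are perturbed by $\sigma$, the regret is $\mathrm{poly}(n/\sigma)\sqrt T\log^2T$ with high probability. Without the perturbation, regret on the same class can be linear for exponentially many rounds, even when the graph is known.
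\end{abstract}

\section{Introduction}

In a causal bandit, the arms are interventions on a causal model, so that playing one arm gives information about the others \citep{LLR16}. Without latent confounders, it is optimal to intervene on the parents of the reward. With them, the candidates are the possibly optimal minimal intervention sets (POMISs) of \citet{LB18}. In \citet{EGK24}, the authors consider an unknown graph with confounders. Under gap assumptions, they learn enough of the graph to list the POMISs at a cost polynomial in the number of variables, and then run UCB. As they point out, the second stage may still face exponentially many arms, so the total regret is not polynomial.

Other methods share information between arms. For a known graph without confounders, \citet{Yabe18} obtain simple regret that is logarithmic in the number of arms. \citet{ABDK18} learn all interventional distributions of a confounded model, and \citet{SMSB23} use their covering designs to find a good intervention. Both bounds are exponential in the size of the largest confounded component (c-component), and \citet{ABDK18} show that this is necessary for their problem in the worst case. \citet{Wei23} give asymptotic logarithmic regret bounds for known confounded graphs, and \citet{MAC23} assume an additive reward. The recent results of \citet{SEK25} and \citet{EKG26} assume that there are no confounders. To our knowledge, none of the existing guarantees for general tables is polynomial when, for example, the bidirected edges form one long path with a control variable attached to each vertex.

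Structure discovery already sets aside degenerate models, through faithfulness and gap assumptions. We ask whether a condition of the same kind can also remove the exponential cost of the second stage. Our starting point is the do-see gap that \citet{EGK24} use to detect a confounder. Up to a positive factor, it is a $2\times2$ determinant of interventional probabilities. Discovery uses only the fact that this determinant is nonzero. We invert the matrix, which lets each child of a confounder serve as a measuring device for the mechanism of the other child.

Inverting a matrix of observable probabilities is the basis of proxy methods \citep{KP14,MGT18} and of spectral learning for hidden Markov models and latent trees \citep{MR06,HKZ12,PSX11}. Generic identifiability of such models is studied by \citet{AMR09} and \citet{HGKD16}. Related reconstruction results are known for quantum tensor networks on chains \citep{Cramer10} and on graphs of bounded treewidth and degree \citep{CMS26}. One of our lemmas is a form of the injectivity property of \citet{PVWC08}. We build on these ideas, and have three further difficulties to address. First, our graphs can have linearly many independent cycles, and the mechanisms themselves need not be identifiable. Second, a measuring variable may be a parent of the variable it measures, so its value cannot be varied freely. Third, the resulting formulas multiply order $n$ inverse matrices with entries of both signs, and a term-by-term error bound is exponential. Our contributions are the following.

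\begin{itemize}
\item We prove that interventions on a bounded number of variables generically determine all joint interventions, with a relative error bound linear in $n$ (Theorem~\ref{thm:id}). This holds on every bounded-degree graph if the observed alphabet is large enough. It holds for every alphabet if the bidirected edges are locally tree-like.
\item We show that the gaps we need are inverse polynomial after a small random perturbation of any model (Theorem~\ref{thm:smooth}), in the sense of smoothed analysis \citep{ST04}.
\item We give an algorithm for an unknown graph that learns all interventional distributions from polynomially many samples (Theorem~\ref{thm:learn}) and whose \emph{total} regret is polynomial in $n$ (Theorem~\ref{thm:regret}). Neither bound depends on the number of POMISs or on the sizes of the c-components.
\item We show that a polynomial dependence on the inverse size of the perturbation is necessary (Theorem~\ref{thm:lower}).
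\end{itemize}

\section{Preliminaries and Problem Setup}

The set $\V$ contains $n\ge2$ observed variables. The reward $Y\in\V$ takes values in $\{0,1\}$ and has no children. The other variables take values in $[K]$, where $K\ge2$. The causal graph $\G$ has acyclic directed edges and also bidirected edges, and a pair of vertices may be joined by both. Each vertex meets at most $d$ edges. We write $\Fa(v)=\{v\}\cup\Pa(v)$ for the family of $v$, and extend $\Pa$ and $\Fa$ to sets by taking unions.

As in \citet{EGK24}, the model is semi-Markovian: each bidirected edge $e$ carries an independent confounder $U_e$, which affects only the two ends of $e$. Unlike that work, we assume that $U_e$ has a known finite number $r\ge2$ of states. Its law is $\pi_e$. The mechanism of $v$ is an arbitrary conditional probability table. For a configuration $x$ of $\V$, the entry $F_v(x,u)$ is the probability that $v$ takes the value $x_v$, given the values of its parents in $x$ and of its confounders in $u$. Following \citet{TP02}, put
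\begin{equation}
Q[S](x)=\E\prod_{v\in S}F_v(x,U),\qquad S\subseteq\V .
\end{equation}
This is the probability of observing $x_S$ under any intervention that leaves $S$ alone and sets $\Pa(S)\setminus S$ according to $x$. We write $x^{J\leftarrow k}$ for $x$ with the coordinates in $J$ replaced by $k$.

In each round the agent chooses an arm $a=do(\mathbf W=\mathbf w)$ with $\mathbf W\subseteq\V\setminus\{Y\}$, and observes all of $\V$. The mean reward and the regret are
\begin{equation}\label{eq:mu}
\mu_a=\sum_{x:\;x_{\mathbf W}=\mathbf w,\;x_Y=1}Q[\V\setminus\mathbf W](x),
\qquad R_T=\sum_{t=1}^T\big(\max_a\mu_a-\mu_{a_t}\big).
\end{equation}

Given a partition of $\V$ into blocks, the \emph{block graph} is the simple graph that joins two blocks when a bidirected edge runs between them. All our upper bounds use the following assumption.

\begin{assumption}\label{as:main}
At least one of the following holds.
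\begin{enumerate}
\item[(a)] \textbf{Tree-like confounding.} There is a partition into blocks of at most $b$ vertices and an integer $1\le b'\le bd$ such that any two blocks are joined by at most $b'$ bidirected edges, and the block graph has no cycle shorter than $2r^{b'}$.
\item[(b)] \textbf{Large alphabet.} $K>r^{d^2}$.
\end{enumerate}
\end{assumption}

Beyond the degree bound, condition (b) places no restriction on the graph. Condition (a) places none on $K$ or on the directed edges. It holds when the c-components have bounded size, and more generally when the bidirected edges have bounded treewidth, since bounded blocks can then be arranged in a forest \citep{DO95}. With singleton blocks, it holds when there is no bidirected cycle shorter than $2r$. For binary confounders this only excludes triangles, so grids are covered. It also holds for almost all regular graphs of a fixed degree. Such a graph has no subgraph of bounded size with more edges than vertices \citep{Wormald99}, so its cycles shorter than $2r$ and its remaining single vertices can serve as blocks.

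A \emph{row} is one of the probability vectors of the model: a law $\pi_e$, or the law of a variable given its parents and confounders. The parameter $\theta$ lists all entries but one of each row. Every $Q[S](x)$ is an integer polynomial in $\theta$. A statement holds \emph{generically} if it holds outside the zero set of a nonzero polynomial. In algebraic arguments we let $\theta$ take arbitrary real values and read expectations as weighted sums.

\begin{definition}[\textbf{Perturbation}]
For $\sigma\in[0,1]$, the $\sigma$-perturbation of a model replaces each row $\nu$ by $(1-\sigma)\nu+\sigma\nu'$. The vectors $\nu'$ are independent and uniform on their probability simplices.
\end{definition}

Throughout, $C$ denotes a constant that depends only on $K,r,d$ and, under (a), on $b$. Its value may change between occurrences. The agent knows these parameters.

\section{Causal Bandits with Exponentially Many Possibly Optimal Arms}

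We begin with an example in which knowing the graph does not help. It uses parity mechanisms of the kind found in \citet{LB18}. All variables are bits, and $n=2m+1$. The graph $\G_m$ has the directed path $X_1\to\dots\to X_m\to Y$, the bidirected path $X_1\leftrightarrow\dots\leftrightarrow X_m\leftrightarrow Y$ with confounders $U_1,\dots,U_m$, and edges $A_i\to X_i$. It has degree at most five and satisfies Assumption~\ref{as:main}(a). For $z\in\{0,1\}^m$, the model $\mathcal M_z$ makes all $A_i$ and $U_i$ fair coins and, with $X_0=U_0=0$, sets
\[
X_i=\begin{cases}X_{i-1}\oplus U_{i-1}\oplus U_i&\text{if }A_i=z_i,\\ \text{a fresh fair coin}&\text{otherwise,}\end{cases}
\qquad Y=1\oplus X_m\oplus U_m .
\]
The arm $do(A=z)$ has mean one. A guess that is wrong in even one coordinate produces pure noise.

\begin{theorem}\label{thm:lower}
Let $m\ge3$ and $0\le\sigma\le1/(16n)$. For every agent, even one that knows $\G_m$, there is a $z$ such that every outcome of the $\sigma$-perturbation of $\mathcal M_z$ has
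\[
\E R_T\ge\tfrac1{256}\min\{T,\;2^m,\;1/(n\sigma)\}.
\]
Moreover, for every $z$ and every outcome, an agent that starts by playing each POMIS arm once has $R_T\ge(\min\{T,2^m\}-1)/4$.
\end{theorem}

At $\sigma=0$, where we read $1/0=\infty$, every agent needs exponentially many rounds. At $\sigma=1/(16n)$, UCB on the POMIS arms still does. Theorem~\ref{thm:regret} will show that polynomially many rounds suffice in that case.

To see why, suppose that $r=2$ and that there are no bidirected triangles. Fix $x$, write $F_v=F_v(x,U)$, and let $\chi_e$ be $U_e$ normalized to have mean zero and variance one. Expand $F_v=\sum_J\widehat F_v(J)\prod_{e\in J}\chi_e$ over the sets $J$ of bidirected edges at $v$. For $e=ij$, independence gives
\[
\kappa_e:=\mathrm{Cov}(F_i,F_j)=\widehat F_i(e)\widehat F_j(e),\qquad
\kappa_v(J):=\E\Big[F_v\prod_{vj\in J}(F_j-\E F_j)\Big]=\widehat F_v(J)\prod_{vj\in J}\widehat F_j(vj).
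\]
Both quantities can be computed from probabilities $Q[S']$ with $|S'|\le d+1$. If no $\kappa_e$ vanishes, multiplying out the expansions gives
\begin{equation}\label{eq:binary}
Q[S](x)=\sum_{E}\frac{\prod_{v\in S}\kappa_v(E_v)}{\prod_{e\in E}\kappa_e},
\end{equation}
where $E$ ranges over sets of bidirected edges inside $S$, and $E_v$ consists of its edges at $v$. So small experiments determine all the large ones. If $X_j$ is not an ancestor of $X_i$, and $\mathbf w$ fixes their other parents, then
\[
\kappa_{ij}=P(x_i\mid do(\mathbf w))\,\big[P(x_j\mid x_i,do(\mathbf w))-P(x_j\mid do(x_i),do(\mathbf w))\big].
\]
The bracket is the do-see statistic of \citet{KSB17} and \citet{EGK24}. The latter assume a gap for some pair of values $x_i,x_j$, whereas \eqref{eq:binary} uses it for every pair.

\section{Identification from Local Experiments}

We extend \eqref{eq:binary} under each part of Assumption~\ref{as:main}, and then show that the resulting formulas are stable. All proofs are in the supplemental material. Given a nonzero matrix of polynomials in $\theta$, its \emph{pivot submatrix} is a largest square submatrix whose determinant is not the zero polynomial, with ties broken by a fixed rule. This determinant is called a \emph{pivot}. The choice does not depend on the value of $\theta$.

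\subsection{Cutting Confounders in Tree-like Graphs}\label{sec:tree}

Assume (a), fix $x$, and put $L=r^{b'}-1$. The block graph has no cycle of length at most $2L+1$, so each ball of radius $L$ induces a tree. For adjacent blocks $\alpha,\beta$, let $U_{\alpha\beta}$ be the tuple of confounders between them. It has at most $L+1$ states. For functions of $U_{\alpha\beta}$ we write $\langle f,g\rangle=\E[fg]$. For $s\subseteq\alpha$, let $t_\alpha^s$ be $\prod_{v\in s}F_v(x,U)$ averaged over the confounders inside $\alpha$.

The \emph{branch} $(\beta,\alpha)$ consists of the blocks within distance $L$ of $\alpha$ whose shortest path to $\alpha$ contains $\beta$. The \emph{depth} of such a block is its distance to $\alpha$. The branches $(\beta,\alpha)$ and $(\alpha,\beta)$ are disjoint and together induce a tree. A \emph{probe} is a set $p$ of variables in the branch, and it defines a function
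\[
w_p=\E\Big[\prod_{v\in p}F_v(x,U)\,\Big|\,U_{\alpha\beta}\Big].
\]
We compare the functions that probes produce with those that arbitrary distant influences could produce. Let $\cW^0_{\beta\alpha}$ be the constants, and let $\cZ^0_{\beta\alpha}$ be all functions of $U_{\alpha\beta}$. For $\mathcal X\in\{\cW,\cZ\}$ define
\begin{equation}\label{eq:rec}
\mathcal X^{\ell+1}_{\beta\alpha}=\mathrm{span}\Big\{\E\Big[t^s_\beta\prod_\eta g_\eta\,\Big|\,U_{\alpha\beta}\Big]:\ s\subseteq\beta,\ g_\eta\in\mathcal X^\ell_{\eta\beta}\Big\},
\end{equation}
where $\eta$ runs over the neighbors of $\beta$ other than $\alpha$. By induction, $\cW^\ell$ increases with $\ell$, $\cZ^\ell$ decreases, and $\cW^\ell\subseteq\cZ^\ell$. For $\ell\le L$, the space $\cW^\ell$ is spanned by the $w_p$ for which $p$ lies at depth at most $\ell$.

\begin{lemma}\label{lem:sat}
Generically, $\cW^L_{\beta\alpha}=\cZ^L_{\beta\alpha}$ for all adjacent blocks $\alpha,\beta$.
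\end{lemma}

The probes need not span all functions of $U_{\alpha\beta}$. The lemma says that they span everything that can arrive from far away, including along a cycle. For each edge $\alpha\beta$ of the block graph, oriented arbitrarily, form the matrix
\begin{equation}\label{eq:hankel}
Q[p\cup q](x)=\langle w_p,w_q\rangle ,
\end{equation}
with rows indexed by the probes $p$ of $(\beta,\alpha)$ and columns by the probes $q$ of $(\alpha,\beta)$. Let $H_{\alpha\beta}$ be its pivot submatrix. We call the probes that index $H_{\alpha\beta}$ \emph{selected}.

\begin{lemma}\label{lem:cut}
Generically, for every $S\subseteq\V$,
\begin{equation}\label{eq:cut}
Q[S](x)=\sum_{(p_{\beta\alpha})}\ \prod_\alpha Q\Big[(S\cap\alpha)\cup\bigcup_{\beta\sim\alpha}p_{\beta\alpha}\Big](x)\ \prod_{\alpha\beta}H_{\alpha\beta}^{-1}(p_{\alpha\beta},p_{\beta\alpha}),
\end{equation}
where the sum chooses one selected probe $p_{\beta\alpha}$ in each branch $(\beta,\alpha)$.
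\end{lemma}

\subsection{Deleting Variables with Large Alphabets}\label{sec:large}

Now assume (b). Probes can interfere with one another through short cycles, so we vary the values of the variables instead.

\begin{lemma}\label{lem:span}
Let $A,J\subseteq\V\setminus\{Y\}$ satisfy $\Fa(i)\cap J\ne\emptyset$ for all $i\in A$. Let $E$ be a set of bidirected edges, each with exactly one end in $A$. Generically, the functions
\[
\E\Big[\prod_{i\in A}F_i(x^{J\leftarrow k},U)\,\Big|\,U_E\Big],\qquad k\in[K-1]^J,
\]
span all functions of $U_E$.
\end{lemma}

Fix $x$, a set $S$, and $v\in S$ with $Y\notin S\setminus\{v\}$. Let $N$ be the set of bidirected neighbors of $v$ in $S$, and put
\begin{align*}
\Omega&=\{i\in S\setminus\{v\}:\Fa(i)\cap N\ne\emptyset\},& X&=\Fa(\Omega\cup\{v\}),& B&=\{i\in S:\Fa(i)\subseteq X\},\\
\Gamma&=\{i\in S\setminus B: i\leftrightarrow j\text{ for some }j\in B\},& M&=\Fa(\Gamma)\setminus X.
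\end{align*}
Then $N\subseteq\Omega$ and $\Omega\cup\{v\}\subseteq B$. No table in $S\setminus(\Omega\cup\{v\})$ reads a coordinate in $N$. No table in $B$ reads a coordinate in $M$, and every table in $\Gamma$ reads one. For $k\in[K-1]^N$ and $l\in[K-1]^M$, let
\[
H(l,k)=Q[(B\cup\Gamma)\setminus\{v\}](x^{N\leftarrow k,\,M\leftarrow l}),\qquad h(l)=Q[B\cup\Gamma](x^{M\leftarrow l}).
\]
Let $H_0$ be the pivot submatrix of $H$, and let $h_0$ be the restriction of $h$ to its rows. Define $c(S,v,x)=H_0^{-1}h_0$, extended by zero to the other columns.

\begin{lemma}\label{lem:del}
Generically, $Q[S](x)=\sum_k c(S,v,x)_k\,Q[S\setminus\{v\}](x^{N\leftarrow k})$.
\end{lemma}

Measure distance along edges of both kinds, ignoring directions. All the sets above lie within distance five of $v$, so $c(S,v,x)$ depends on $S$ and $x$ only within that distance. Color $\V$ with at most $C$ colors so that distinct vertices within distance six have different colors, and give the last color to $Y$ alone. Fix an order of $\V$ by increasing color. If $S=\{v_1<\dots<v_m\}$, put $S_t=\{v_1,\dots,v_t\}$, and let $N_t$ be the set $N$ for $(S_t,v_t)$. Define operators on functions of $x$ by
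\[
(\mathsf O_t\varphi)(x)=\sum_kc(S_t,v_t,x)_k\,\varphi(x^{N_t\leftarrow k}).
\]
Applying Lemma~\ref{lem:del} repeatedly gives, generically,
\begin{equation}\label{eq:ops}
Q[S]=\mathsf O_m\cdots\mathsf O_1\,1 .
\end{equation}

\subsection{Stability and Random Perturbations}

We collect the quantities used by these formulas into a \emph{coefficient vector} $c$. Under (a), it has a group of coordinates for each block and each edge of the block graph. A group lists the possible values of the corresponding factor in \eqref{eq:cut}, as $S\cap\alpha$, the probes and the nearby coordinates of $x$ vary. Under (b), it has a group for each $v$, which lists the vectors $H_0^{-1}h_0$ as the nearby parts of $S$ and $x$ vary.

In both cases there are at most $Cn$ coordinates and at most $Cn$ pivots, and the pivot submatrices have order at most $C$. Everything is computed from at most $Cn$ probabilities $Q[S](x)$ with $|S|\le C$, which we call the \emph{local probabilities}. Each of them can be measured by intervening on at most $C$ variables. The right side of \eqref{eq:cut} or \eqref{eq:ops} is a polynomial $\Phi_{S,x}(c)$ that is determined by the graph. We fix one such construction for each graph satisfying Assumption~\ref{as:main}.

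\begin{theorem}\label{thm:id}
Suppose that Assumption~\ref{as:main} holds.
\begin{enumerate}
\item If no pivot vanishes, then $Q[S](x)=\Phi_{S,x}(c)$ for all $S$ and $x$. In particular, interventions on at most $C$ variables generically determine all interventional distributions.
\item Suppose that all table entries $F_v(x,u)$ and the absolute values of all pivots are at least $\gamma\in(0,1/2]$. Let $\Phi^{(k)}_{S,x}(\xi)$ be the part of $\Phi_{S,x}(c+\xi)$ that is homogeneous of degree $k$ in $\xi$. Then, for all $S$, $x$ and $k$,
\begin{equation}\label{eq:stab}
\big|\Phi^{(k)}_{S,x}(\xi)\big|\le\frac{\rho^k}{k!}\,Q[S](x),\qquad\text{where }\rho=n\gamma^{-C}\|\xi\|_\infty .
\end{equation}
\end{enumerate}
\end{theorem}

The bound is relative to $Q[S](x)$, so it survives the sum over exponentially many $x$ in \eqref{eq:mu}.

We also have to find the graph. With $\one$ denoting the all-ones configuration, define
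\begin{equation}\label{eq:stat}
\Delta_{i\to j}=Q[j](\one)-Q[j](\one^{i\leftarrow2})\quad(i\ne Y),\qquad
\Delta_{i\leftrightarrow j}=Q[\{i,j\}](\one)-Q[i](\one)\,Q[j](\one)
\end{equation}
for distinct $i,j$. Each statistic is zero when its edge is absent.

\begin{definition}[\textbf{Regular model}]
For $\gamma\in(0,1/2]$, a model is $\gamma$-regular if all its table entries, all its pivots, and the statistics \eqref{eq:stat} of all its edges have absolute value at least $\gamma$.
\end{definition}

Each of these conditions involves a bounded number of variables. In particular, no gap is required for the effect of a distant ancestor.

\begin{theorem}\label{thm:smooth}
Take any model satisfying Assumption~\ref{as:main}, and let $\sigma,\delta\in(0,1]$. With probability at least $1-\delta$, its $\sigma$-perturbation is $\gamma$-regular with $\gamma=(\sigma\delta/n)^C$.
\end{theorem}

\section{A Polynomial-Regret Algorithm for Unknown Graphs}

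Committing to the best estimated arm would give regret of order $T^{2/3}$. We therefore use the estimates only to make the problem almost linear. A warm start followed by a locally linear phase is a familiar strategy for nonlinear bandits \citep{RHJR24}. Let $\Psi_a(c)$ be the polynomial obtained by replacing each $Q$ in \eqref{eq:mu} by its polynomial $\Phi$.

\medskip
\noindent\fbox{\parbox{0.97\linewidth}{
\textbf{Algorithm 1} (parameters $T_1$, $T_2$, $\delta$)
\begin{enumerate}
\item \textbf{Learn the graph.} There are at most $2n^2$ probabilities $Q[S](x)$ in \eqref{eq:stat}. Estimate each from $T_1$ rounds that set $\V\setminus(S\cup\{Y\})$ according to $x$. Keep an edge if its estimated statistic exceeds $3\tau_1$ in absolute value, where $\tau_1^2=\log(8n^2/\delta)/(2T_1)$.
\item \textbf{Learn the coefficients.} For $T_2$ rounds, treat the non-reward variables independently: leave each alone with probability $1/2$, and otherwise set it to a uniform value. Call a round \emph{usable} for a local probability $Q[S](x)$ if it leaves $S$ alone and sets $\Pa(S)\setminus S$ according to $x$. Estimate $Q[S](x)$ by the fraction of rounds that are usable and show $x_S$, divided by the probability of being usable. Compute $\widehat c$ from these estimates.
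\item \textbf{Play a linear bandit.} Give each arm $a$ the features $\psi_a=(\Psi_a(\widehat c),\nabla\Psi_a(\widehat c))$. Run the phased elimination algorithm of \citet{LSW20}.
\end{enumerate}
Stop when the horizon is reached. If the learned graph violates our assumptions, or an estimated pivot is zero, play arbitrarily.}}
\medskip

\begin{lemma}\label{lem:est}
Consider a $\gamma$-regular model satisfying Assumption~\ref{as:main}, and let $\delta\in(0,1/2]$. If $T_1,T_2\ge\gamma^{-C}\log(n/\delta)$, then with probability at least $1-\delta$ the learned graph is correct and
\[
\|\widehat c-c\|_\infty\le\gamma^{-C}\sqrt{\log(n/\delta)/T_2}.
\]
\end{lemma}

\begin{theorem}\label{thm:learn}
Consider a $\gamma$-regular model satisfying Assumption~\ref{as:main}, and let $\epsilon,\delta\in(0,1/2]$. With $\gamma^{-C}n^2\epsilon^{-2}\log(n/\delta)$ samples in total, the first two steps of Algorithm 1 ensure, with probability at least $1-\delta$, that
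\[
|\Phi_{S,x}(\widehat c)-Q[S](x)|\le\epsilon\,Q[S](x)\qquad\text{for all $S$ and $x$.}
\]
\end{theorem}

We can now state the main result.

\begin{theorem}\label{thm:regret}
Suppose that Assumption~\ref{as:main} holds and $T\ge2$. Run Algorithm 1 with $T_1=\lceil\sqrt T/n\rceil$, $T_2=\lceil n^{5/4}\sqrt T\rceil$ and confidence parameter $1/T$.
\begin{enumerate}
\item On every $\gamma$-regular model,
\[
\E R_T\le\gamma^{-C}\,n^{5/4}\sqrt T\,\log^2(nT).
\]
\item Take an arbitrary model, and let $\sigma,\delta\in(0,1]$. With probability at least $1-\delta$, its $\sigma$-perturbation satisfies
\[
\E R_T\le\Big(\frac n{\sigma\delta}\Big)^{C}\sqrt T\,\log^2T\qquad\text{for all }T\ge2 .
\]
\end{enumerate}
The algorithm is not given the graph, $\gamma$ or $\sigma$.
\end{theorem}

The regret is measured against the best of all $(K+1)^{n-1}$ arms. Taking $\sigma=1$ covers tables drawn uniformly at random. Taking $\sigma$ much smaller than $1/n$ changes every interventional distribution by only $O(dn\sigma)$ in total variation. So the improvement does not come from flattening the rewards. In the example of Theorem~\ref{thm:lower}, the hidden arm keeps its constant advantage, and the algorithm finds it.

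\section{Conclusion}

For finite-state confounders, a local nondegeneracy condition makes the entire confounded bandit problem polynomial on the graphs of Assumption~\ref{as:main}. It does so because a confounder that is visible in small experiments can also be measured there, well enough to predict every large experiment.

Our guarantees are statistical. We make no claim about running time, and the constant $C$ grows very quickly with the fixed parameters, especially under (b). We have not settled the case in which the alphabet is small and the bidirected edges have many overlapping short cycles. Whether Assumption~\ref{as:main} can be dropped is open.

\begin{thebibliography}{99}
\bibitem[Acharya et al.(2018)]{ABDK18} J. Acharya, A. Bhattacharyya, C. Daskalakis and S. Kandasamy. Learning and testing causal models with interventions. \emph{NeurIPS}, 2018.
\bibitem[Allman et al.(2009)]{AMR09} E. Allman, C. Matias and J. Rhodes. Identifiability of parameters in latent structure models with many observed variables. \emph{Annals of Statistics}, 2009.
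\bibitem[Caro et al.(2026)]{CMS26} M. Caro, N. McHugh and S. Strelchuk. Parameterised graph theory for tensor networks: entanglement rerouting, structural simplification, and agnostic tomography. arXiv:2609.04165, 2026.
\bibitem[Cramer et al.(2010)]{Cramer10} M. Cramer et al. Efficient quantum state tomography. \emph{Nature Communications}, 2010.
\bibitem[Ding and Oporowski(1995)]{DO95} G. Ding and B. Oporowski. Some results on tree decomposition of graphs. \emph{Journal of Graph Theory}, 1995.
\bibitem[Elahi et al.(2024)]{EGK24} M. Q. Elahi, M. Ghasemi and M. Kocaoglu. Partial structure discovery is sufficient for no-regret learning in causal bandits. arXiv:2411.04054, 2024.
\bibitem[Elahi et al.(2026)]{EKG26} M. Q. Elahi, M. Kocaoglu and M. Ghasemi. Information-directed sampling for causal bandits. arXiv:2607.15577, 2026.
\bibitem[Hsu et al.(2012)]{HKZ12} D. Hsu, S. Kakade and T. Zhang. A spectral algorithm for learning hidden Markov models. \emph{Journal of Computer and System Sciences}, 2012.
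\bibitem[Huang et al.(2016)]{HGKD16} Q. Huang, R. Ge, S. Kakade and M. Dahleh. Minimal realization problems for hidden Markov models. \emph{IEEE Transactions on Signal Processing}, 2016.
\bibitem[Kocaoglu et al.(2017)]{KSB17} M. Kocaoglu, K. Shanmugam and E. Bareinboim. Experimental design for learning causal graphs with latent variables. \emph{NeurIPS}, 2017.
\bibitem[Kuroki and Pearl(2014)]{KP14} M. Kuroki and J. Pearl. Measurement bias and effect restoration in causal inference. \emph{Biometrika}, 2014.
\bibitem[Lattimore et al.(2016)]{LLR16} F. Lattimore, T. Lattimore and M. Reid. Causal bandits: learning good interventions via causal inference. \emph{NeurIPS}, 2016.
\bibitem[Lattimore et al.(2020)]{LSW20} T. Lattimore, C. Szepesv\'ari and G. Weisz. Learning with good feature representations in bandits and in RL with a generative model. \emph{ICML}, 2020.
\bibitem[Lee and Bareinboim(2018)]{LB18} S. Lee and E. Bareinboim. Structural causal bandits: where to intervene? \emph{NeurIPS}, 2018.
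\bibitem[Malek et al.(2023)]{MAC23} A. Malek, V. Aglietti and S. Chiappa. Additive causal bandits with unknown graph. \emph{ICML}, 2023.
\bibitem[Miao et al.(2018)]{MGT18} W. Miao, Z. Geng and E. Tchetgen Tchetgen. Identifying causal effects with proxy variables of an unmeasured confounder. \emph{Biometrika}, 2018.
\bibitem[Mossel and Roch(2006)]{MR06} E. Mossel and S. Roch. Learning nonsingular phylogenies and hidden Markov models. \emph{Annals of Applied Probability}, 2006.
\bibitem[Parikh et al.(2011)]{PSX11} A. Parikh, L. Song and E. Xing. A spectral algorithm for latent tree graphical models. \emph{ICML}, 2011.
\bibitem[P\'erez-Garc\'ia et al.(2008)]{PVWC08} D. P\'erez-Garc\'ia, F. Verstraete, M. Wolf and J. I. Cirac. PEPS as unique ground states of local Hamiltonians. \emph{Quantum Information and Computation}, 2008.
\bibitem[Rajaraman et al.(2024)]{RHJR24} N. Rajaraman, Y. Han, J. Jiao and K. Ramchandran. Statistical complexity and optimal algorithms for nonlinear ridge bandits. \emph{Annals of Statistics}, 2024.
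\bibitem[Sawarni et al.(2023)]{SMSB23} A. Sawarni, R. Madhavan, G. Sinha and S. Barman. Learning good interventions in causal graphs via covering. \emph{UAI}, 2023.
\bibitem[Shahverdikondori et al.(2025)]{SEK25} M. Shahverdikondori, J. Etesami and N. Kiyavash. Graph learning is suboptimal in causal bandits. arXiv:2510.16811, 2025.
\bibitem[Spielman and Teng(2004)]{ST04} D. Spielman and S.-H. Teng. Smoothed analysis of algorithms: why the simplex algorithm usually takes polynomial time. \emph{Journal of the ACM}, 2004.
\bibitem[Tian and Pearl(2002)]{TP02} J. Tian and J. Pearl. A general identification condition for causal effects. \emph{AAAI}, 2002.
\bibitem[Wei et al.(2023)]{Wei23} L. Wei, M. Q. Elahi, M. Ghasemi and M. Kocaoglu. Approximate allocation matching for structural causal bandits with unobserved confounders. \emph{NeurIPS}, 2023.
\bibitem[Wormald(1999)]{Wormald99} N. Wormald. Models of random regular graphs. In \emph{Surveys in Combinatorics}, 1999.
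\bibitem[Yabe et al.(2018)]{Yabe18} A. Yabe et al. Causal bandits with propagating inference. \emph{ICML}, 2018.
\end{thebibliography}

\appendix
\section{Supplemental Material}

\subsection{Proof of Theorem \ref{thm:lower}:}

Fix an arm in $\mathcal M_z$ and condition on the realized value of $A$. The $X_i$ that are not intervened on are independent fair bits, since each uses a fair bit that no earlier one uses. Call $i$ \emph{broken} if $X_i$ is intervened on or $A_i\ne z_i$. If no index is broken, then $X_i=U_i$ for all $i$, so $Y=1$. Otherwise, let $j$ be the last broken index. Flipping all of $U_j,\dots,U_m$ leaves every $X_i$ unchanged and flips $Y$. Hence $Y$ is a fair bit independent of the $X_i$.

Let $\mathcal M_*$ be the model in which all variables are independent fair bits. Runs of the agent in $\mathcal M_*$ and $\mathcal M_z$ can be coupled to agree until the first round with $A=z$. For uniform $z$, such a round occurs among the first $t$ with probability at most $t2^{-m}$.

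Now fix, for each $z$, any outcome $\mathcal M_z'$ of the perturbation. One round draws from $n+m\le2n$ rows, each of which has moved by at most $\sigma$ in total variation. So the law of a round changes by at most $2n\sigma\le1/8$, and the best mean in $\mathcal M_z'$ is at least $7/8$. Put
\[
t=\min\{T,\;2^m/8,\;\lfloor1/(16n\sigma)\rfloor\}\ge\tfrac1{32}\min\{T,\;2^m,\;1/(n\sigma)\}.
\]
For uniform $z$, the first $t$ rounds in $\mathcal M_z'$ and $\mathcal M_*$ can be coupled to agree with probability at least $3/4$. The expected reward in each of these rounds is therefore at most $1/2+1/4$, and the regret averaged over $z$ is at least $t/8$. If every $z$ had an outcome with regret below $t/8$, choosing those outcomes would contradict this. This proves the first claim.

By the characterization of \citet{LB18}, the POMISs are the sets $\Pa(\mathbf T)\setminus\mathbf T$, where $\mathbf T$ is the closure of $\{Y\}$ under descendants and c-components among the ancestors of $Y$ in some post-intervention graph. Here $\mathbf T$ contains no $A_i$. So $\{A_1,\dots,A_m\}$ is a POMIS, and every other POMIS contains some $X_i$. There are thus at least $2^m$ POMIS arms, and all except $do(A=z)$ have mean $1/2$ in $\mathcal M_z$. After the perturbation their gaps are at least $1/4$. This proves the second claim.\qed

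\subsection{Proof of Lemma \ref{lem:sat}:}

We omit the subscript $\beta\alpha$. Consider the generic dimensions of $\cW^0\subseteq\dots\subseteq\cW^L$. If they increase strictly, then $\dim\cW^L\ge L+1$. In that case $\cW^L$ contains all functions of $U_{\alpha\beta}$, and we are done.

Otherwise, $\cW^\ell$ and $\cW^{\ell+1}$ have the same generic dimension $k$ for some $\ell<L$. The minors of order $k+1$ formed from the generators of $\cW^{\ell+1}$ are then zero polynomials. Hence $\dim\cW^{\ell+1}\le k$ for \emph{every} $\theta$.

Take a generic $\theta$, so that $\dim\cW^\ell=k$. Since the branch is a tree, neither $\cW^\ell$ nor $\cZ^\ell$ depends on the tables at depth $\ell+1$. We may therefore change those tables arbitrarily and still have $\cW^{\ell+1}=\cW^\ell$.

For each block $\eta$ at depth $\ell+1$, prescribe a state of the confounders that join it to its neighbor at depth $\ell$, where $\alpha$ has depth zero. For $v\in\eta$, let $F_v(x,\cdot)$ be the indicator that those among these confounders which meet $v$ have the prescribed states. Since $x$ is fixed, this sets at most one entry in each row. With $s=\eta$ and all inputs equal to one, the function that $\eta$ produces in \eqref{eq:rec} is the indicator of the prescribed state.

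The states can be prescribed independently for different $\eta$, and their indicators span the spaces $\cZ^0$. By multilinearity, $\cZ^\ell\subseteq\cW^\ell$. Hence
\[
\cZ^L\subseteq\cZ^\ell\subseteq\cW^\ell\subseteq\cW^L\subseteq\cZ^L ,
\]
which proves the lemma.\qed

\subsection{Proof of Lemma \ref{lem:cut}:}\label{app:cut}

We prove a stronger statement, which is used again for Theorem~\ref{thm:id}. Take $\theta$ generic. A \emph{network} assigns a subset $s_\alpha\subseteq\alpha$ to each block, and a weight $\omega_{\alpha\beta}(u,u')$ to each edge of the block graph. Here $u$ and $u'$ are separate copies of $U_{\alpha\beta}$, held by $\alpha$ and $\beta$ respectively. The \emph{value} of the network is the sum, over all copies, of $\prod_\alpha t_\alpha^{s_\alpha}\prod_{\alpha\beta}\omega_{\alpha\beta}$, where each $t_\alpha^{s_\alpha}$ is evaluated at the copies held by $\alpha$. Write $\pi$ for the law of $U_{\alpha\beta}$. We call an edge
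\begin{itemize}
\item \emph{intact} if $\omega(u,u')=\pi(u)\one\{u=u'\}$;
\item \emph{probed} if $\omega(u,u')=\pi(u)\pi(u')\sum_{p,q}\lambda_{pq}w_p(u)w_q(u')$ for some real numbers $\lambda_{pq}$, where $p$ and $q$ range over the probes of $(\beta,\alpha)$ and $(\alpha,\beta)$;
\item \emph{cut} if it is probed with $\lambda_{pq}=H_{\alpha\beta}^{-1}(q,p)$ for selected $p,q$, and $\lambda_{pq}=0$ otherwise.
\end{itemize}

\noindent\textbf{Claim.} \emph{If every edge is intact or probed, then making one cut edge intact does not change the value.}

\medskip
Let $\alpha\beta$ be the edge. The matrix \eqref{eq:hankel} has the same rank as its invertible submatrix $H_{\alpha\beta}$. It therefore equals the product of its selected columns, $H_{\alpha\beta}^{-1}$, and its selected rows. By linearity,
\begin{equation}\label{eq:skeleton}
\langle f,g\rangle=\sum_{p,q\text{ selected}}\langle f,w_q\rangle\,H_{\alpha\beta}^{-1}(q,p)\,\langle w_p,g\rangle
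\qquad\text{for }f\in\cW^L_{\beta\alpha},\ g\in\cW^L_{\alpha\beta}.
\end{equation}

Fix the copies held by all blocks outside the two branches of $\alpha\beta$. An edge that leaves these branches starts at depth $L$. Its weight is now $\pi$ times some function of the remaining copy, and that function lies in $\cZ^0$.

Sum out the branch $(\beta,\alpha)$ from depth $L$ inward. If a block $\eta$ at depth $j$ receives functions in the spaces $\cZ^{L-j}$, then by \eqref{eq:rec} it produces a function in $\cZ^{L-j+1}_{\eta\eta'}$, where $\eta'$ is the next block toward $\alpha$. For $j\ge2$ this function crosses the edge $\eta\eta'$. An intact edge leaves it unchanged. A probed edge replaces it by an element of $\cW^L_{\eta\eta'}\subseteq\cZ^{L-j+1}_{\eta\eta'}$. In both cases the induction continues.

So $\beta$ produces a function $f\in\cZ^L_{\beta\alpha}$, and this space equals $\cW^L_{\beta\alpha}$ by Lemma~\ref{lem:sat}. Likewise, $\alpha$ produces a function $g\in\cW^L_{\alpha\beta}$. Summing over the last two copies gives the left side of \eqref{eq:skeleton} if $\alpha\beta$ is intact, and the right side if it is cut. Summing over the copies that we fixed proves the claim.

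\medskip
Now take $s_\alpha=S\cap\alpha$. With all edges intact, the value is $Q[S](x)$. With all edges cut, it is the right side of \eqref{eq:cut}. Indeed, the ball of radius $L$ around $\alpha$ induces a tree, so
\[
\E\Big[t_\alpha^s\prod_{\beta\sim\alpha}w_{p_{\beta\alpha}}\Big]=Q\Big[s\cup\bigcup_{\beta\sim\alpha}p_{\beta\alpha}\Big](x).
\]
Applying the claim to one edge at a time proves the lemma.\qed

\subsection{Proof of Lemma \ref{lem:span}:}

The functions span exactly when some maximal minor is nonzero, so it suffices to find one real $\theta$ at which they span. Assign each $i\in A$ to some $j(i)\in\Fa(i)\cap J$. Let $E_j$ consist of the edges of $E$ whose end in $A$ is assigned to $j$. That end is $j$ or a child of $j$. If $j$ has $d'$ children, then $|E_j|\le(d-d')+d'd\le d^2$. Since $K-1\ge r^{d^2}$, we can choose a surjection from $[K-1]$ onto the states of $U_{E_j}$.

Let $F_i(x^{J\leftarrow k},u)$ be the indicator that the edges of $E$ at $i$ have the states specified by $k_{j(i)}$. This is well defined because the table of $i$ reads coordinate $j(i)$. It prescribes at most $K-1$ entries of each row, so each row can be completed to a real vector with sum one. The product over $A$ is then the indicator of a single state of $U_E$, and every state occurs for some $k$.\qed

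\subsection{Proof of Lemma \ref{lem:del}:}

Let $E$ be the set of bidirected edges between $B$ and $\Gamma$. These are all the bidirected edges between $B$ and $S\setminus B$. Define
\begin{gather*}
f=\E\Big[\prod_{i\in B}F_i(x,U)\,\Big|\,U_E\Big],\qquad
f_k=\E\Big[\prod_{i\in B\setminus\{v\}}F_i(x^{N\leftarrow k},U)\,\Big|\,U_E\Big],\\
g_l=\E\Big[\prod_{i\in\Gamma}F_i(x^{M\leftarrow l},U)\,\Big|\,U_E\Big].
\end{gather*}
The tables in $B$ do not read $M$, and those in $\Gamma$ do not read $N$. Hence $H(l,k)=\E[g_lf_k]$ and $h(l)=\E[g_lf]$.

We first show that $f$ lies in the span of the $f_k$. Let $E'$ be the set of bidirected edges between $\Omega\cup\{v\}$ and the rest of $S$. None of them meets $v$, because $N\subseteq\Omega$. Lemma~\ref{lem:span}, with $(A,J)=(\Omega,N)$, gives numbers $\lambda_k$ such that
\[
\E\Big[\prod_{i\in\Omega\cup\{v\}}F_i(x,U)\,\Big|\,U_{E'}\Big]=\sum_k\lambda_k\,\E\Big[\prod_{i\in\Omega}F_i(x^{N\leftarrow k},U)\,\Big|\,U_{E'}\Big].
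\]
The tables in $B\setminus(\Omega\cup\{v\})$ do not read $N$, and they share only confounders in $E'$ with $\Omega\cup\{v\}$. Also, every edge of $E$ that meets $\Omega\cup\{v\}$ belongs to $E'$. Multiplying by those tables and averaging given $U_E$ therefore yields $f=\sum_k\lambda_kf_k$.

It follows that $h$ lies in the column space of $H$. Generically $H_0$ is invertible and has the rank of $H$, so $c=c(S,v,x)$ solves the whole system $Hc=h$. Thus $f-\sum_kc_kf_k$ is orthogonal to every $g_l$. By Lemma~\ref{lem:span}, with $(A,J)=(\Gamma,M)$, the $g_l$ span all functions of $U_E$. Generically every state of $U_E$ has nonzero weight, so $f=\sum_kc_kf_k$.

Finally, multiply this identity by $\prod_{i\in S\setminus B}F_i(x,U)$ and take expectations. This product does not read $N$ and shares only $U_E$ with $B$. The result is the stated identity.\qed

\subsection{Proof of Theorem \ref{thm:id}:}

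The identities in Lemmas~\ref{lem:cut} and~\ref{lem:del}, and in the claim of Section~\ref{app:cut}, are identities between rational functions of $\theta$ whose denominators are products of pivots. They hold generically, so by continuity they hold whenever no pivot vanishes. This proves part 1.

For part 2, put $\tau=\|\xi\|_\infty$. By Cramer's rule, $\|c\|_\infty\le C/\gamma$. Since $\gamma\le1/2$, constants can be absorbed into powers of $1/\gamma$. We use the following comparison. If $S'\subseteq S$, and $x'$ differs from $x$ in at most $j$ coordinates, then
\begin{equation}\label{eq:compare}
Q[S'](x')\le\gamma^{-|S\setminus S'|-(d+1)j}\,Q[S](x).
\end{equation}
To see this, let $S''$ consist of the vertices of $S'$ whose families avoid the changed coordinates. All table entries lie in $[\gamma,1]$, so $Q[S'](x')\le Q[S''](x)\le\gamma^{-|S\setminus S''|}Q[S](x)$.

The polynomial $\Phi_{S,x}$ is linear in each group of coordinates that it uses. Hence $\Phi^{(k)}_{S,x}(\xi)=\sum_D\Phi_D$, where $D$ ranges over sets of $k$ such groups, and $\Phi_D$ uses $\xi$ in the groups of $D$ and $c$ in the others. There are at most $(Cn)^k/k!$ such sets. It therefore suffices to prove
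\begin{equation}\label{eq:goal}
|\Phi_D|\le(\gamma^{-C}\tau)^k\,Q[S](x).
\end{equation}
In both cases we apply the exact identities away from $D$ before taking absolute values.

\medskip\noindent\textbf{Tree-like confounding.} Here $D$ is a set of blocks and edges of the block graph. Let $E_D$ consist of the edges that are in $D$ or meet a block in $D$, so that $|E_D|\le Ck$. In \eqref{eq:cut}, fix the two probes on each edge of $E_D$. There are at most $C^k$ choices. The factors belonging to $D$ are now scalars whose product is at most $\tau^k$ in absolute value. The factors of the other edges in $E_D$ contribute at most $\gamma^{-Ck}$.

The remaining sum is the value of the following network. Edges outside $E_D$ are cut. Each edge of $E_D$ is probed with its fixed pair of probes and coefficient one. Blocks outside $D$ have $s_\alpha=S\cap\alpha$. For a block $\alpha\in D$, we take $s_\alpha=\emptyset$ and replace each probe $p_{\beta\alpha}$ by the empty probe, so that this block contributes the factor one.

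By the claim of Section~\ref{app:cut}, we can make all the cut edges intact. Every term in the value is then nonnegative. Bound by one each function $w_p$ on $E_D$, and each $t_\alpha^{s_\alpha}$ at an end of an edge of $E_D$. The value becomes $Q[S'](x)$, where $S'$ is $S$ without the blocks that are in $D$ or meet $E_D$. Since $|S\setminus S'|\le Ck$, the comparison \eqref{eq:compare} gives \eqref{eq:goal}.

\medskip\noindent\textbf{Large alphabet.} Here $D\subseteq S$, and $\Phi_D$ is the right side of \eqref{eq:ops} with the operators of $D$ built from $\xi$. The operator of a vertex $v$ changes only coordinates within distance one of $v$. Its coefficients read only coordinates within distance five. So the operators of two vertices at distance at least seven commute, whether they are built from $c$ or from $\xi$.

Let $D^+$ be the smallest subset of $S$ that contains $D$ and has the following property: if $v\in D^+$, then $D^+$ contains every later vertex of $S$ within distance six of $v$. The color increases strictly at each such step. Hence $D^+$ lies within distance $C$ of $D$, and $|D^+|\le Ck$.

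Every operator outside $D^+$ commutes with every earlier operator in $D^+$. We may thus apply all operators outside $D^+$ first, keeping the order within each of the two classes. If $v_t\notin D^+$, then $S_t$ and $S_t\setminus D^+$ agree within distance six of $v_t$. So $\mathsf O_t$ is also the operator of Lemma~\ref{lem:del} for $(S_t\setminus D^+,v_t)$. The operators outside $D^+$ therefore produce exactly the function $Q[S\setminus D^+]$.

Now expand the remaining operators. This gives at most $C^k$ terms. Each is a coefficient of absolute value at most $\tau^k\gamma^{-Ck}$ times $Q[S\setminus D^+](x')$, where $x'$ differs from $x$ in at most $Ck$ coordinates. Again \eqref{eq:compare} gives \eqref{eq:goal}.\qed

\subsection{Proof of Theorem \ref{thm:smooth}:}

We use a standard fact. If $P$ is a nonzero integer polynomial of degree at most $k$, and $0<t\le1$, then $|P|\ge t^k$ on the unit cube outside a set of measure at most $2kt$. This follows by induction on the number of variables, and is clear when there are none. Suppose that $P$ has degree $j$ in its last variable, with leading coefficient $P_1$. Then $P_1$ has degree at most $k-j$, so $|P_1|\ge t^{k-j}$ outside a set of measure $2(k-j)t$. Fix the other variables outside that set, and factor $P$ over $\mathbb C$. We get $|P|\ge|P_1|t^j$ unless the last variable is within $t$ of one of the $j$ roots. This excludes a further set of measure at most $2jt$.

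Regularity concerns at most $Cn$ integer polynomials. Each has degree at most $C$ and involves at most $C$ rows. All of them are nonzero. For table entries this is clear, and for pivots it holds by definition. If $i\to j$ is an edge, the two terms of $\Delta_{i\to j}$ use different rows of the table of $j$. If $e$ is the edge $i\leftrightarrow j$, take $F_i(\one,u)=F_j(\one,u)=\one\{u_e=1\}$ and $\pi_e(1)=1/2$, which gives $\Delta_{i\leftrightarrow j}=1/4$.

The free entries of a perturbed row of length $j$ have joint density at most $(j-1)!\,\sigma^{-(j-1)}$, and the rows are independent. So there is a constant $C_1\ge1$ such that each of the at most $C_1n$ polynomials satisfies
\[
\Pr\big(|P|<t^{C_1}\big)\le C_1\sigma^{-C_1}t .
\]
Take $t=\delta\sigma^{C_1}/(C_1^2n)$ and apply a union bound. Since $\sigma\delta/n\le1/2$, we have $t^{C_1}\ge(\sigma\delta/n)^C$ for a large enough $C$.\qed

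\subsection{Proofs of Lemma \ref{lem:est} and Theorem \ref{thm:learn}:}

By Hoeffding's inequality, all estimates in step 1 are within $\tau_1$ of their targets, except with probability at most $4n^2e^{-2T_1\tau_1^2}=\delta/2$. Every statistic in \eqref{eq:stat} then has error at most $3\tau_1$, so no absent edge is kept. The lower bound on $T_1$ gives $6\tau_1<\gamma$, so every present edge is kept.

In step 2, a round is usable for a given local probability with probability at least $1/C$. Each estimate is therefore an unbiased average of $T_2$ independent variables in $[0,C]$. Except with probability $\delta/2$, all $Cn$ estimates have error at most $\tau_2=C\sqrt{\log(n/\delta)/T_2}$.

By Cramer's rule, each coordinate of $c$ is either a local probability or a ratio of two determinants of order at most $C$, whose entries are local probabilities and whose denominator is a pivot. The lower bound on $T_2$ ensures that each such determinant has error at most $C\tau_2\le\gamma/2$. Thus $\|\widehat c-c\|_\infty\le C\tau_2/\gamma^2$, which proves Lemma~\ref{lem:est}.

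For Theorem~\ref{thm:learn}, take $T_1=\lceil\gamma^{-C}\log(n/\delta)\rceil$ and $T_2=\lceil\gamma^{-C}n^2\epsilon^{-2}\log(n/\delta)\rceil$. For a large enough $C$, the lemma gives $\rho\le\epsilon/2$ in \eqref{eq:stab}, with $\xi=\widehat c-c$. Summing over $k\ge1$ bounds the relative error by $e^\rho-1\le\epsilon$. The number of samples is at most $2n^2T_1+T_2$.\qed

\subsection{Proof of Theorem \ref{thm:regret}:}

We use Proposition 5.1 of \citet{LSW20}. Consider $k$ arms with means in $[0,1]$, $1$-subgaussian noise, and features $\psi_a\in\mathbb R^p$. Suppose that some vector $\vartheta$ satisfies $|\mu_a-\langle\psi_a,\vartheta\rangle|\le\zeta$ for all $a$. Then phased elimination, which is not given $\zeta$, has expected regret
\begin{equation}\label{eq:lsw}
O\big(\sqrt{pT\log(Tk)}+\zeta T\sqrt p\,\log T\big).
\end{equation}
That result is stated for distinct features that span $\mathbb R^p$. We meet these conditions by working in the span of the features and keeping one arm for each feature vector. The latter costs at most $2\zeta$ per round.

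Put $\lambda=\log(nT)$ and $\xi=\widehat c-c$. By Lemma~\ref{lem:est}, there is a constant $C_0$ with the following property. If $T_1,T_2\ge\gamma^{-C_0}\lambda$, then with probability at least $1-1/T$ the learned graph is correct and the quantity $\rho$ in \eqref{eq:stab} satisfies
\begin{equation}\label{eq:rho}
\rho^2\le\gamma^{-C_0}n^2\lambda/T_2\le\gamma^{-C_0}n^{3/4}\lambda/\sqrt T .
\end{equation}
We may assume that $\sqrt T\ge6\gamma^{-C_0}n^{5/4}\lambda$, since otherwise $R_T\le T$ already proves part 1. Then the conditions on $T_1$ and $T_2$ hold, and \eqref{eq:rho} gives $\rho\le1$. The first two steps take at most $2n^2T_1+T_2\le6n^{5/4}\sqrt T$ rounds. The failure event adds at most one to the expected regret.

Condition on a successful outcome of the first two steps, and fix an arm $a$. Let $\varphi_k$ be the part of $\Psi_a(c+\xi)$ of degree $k$ in $\xi$. By Theorem~\ref{thm:id} and \eqref{eq:mu}, we have $\varphi_0=\mu_a$ and $|\varphi_k|\le\rho^k/k!$. Evaluating $t\mapsto\Psi_a(c+t\xi)$ and its derivative at $t=1$ gives
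\[
\Psi_a(\widehat c)=\sum_k\varphi_k,\qquad\langle\nabla\Psi_a(\widehat c),\xi\rangle=\sum_kk\varphi_k .
\]
Take $\vartheta=(1,-\xi)$, which does not depend on $a$. Then
\[
|\langle\psi_a,\vartheta\rangle-\mu_a|=\Big|\sum_{k\ge2}(1-k)\varphi_k\Big|\le\rho^2\sum_{k\ge2}\frac{k-1}{k!}=\rho^2 .
\]
We apply \eqref{eq:lsw} with dimension $p\le Cn$, at most $(K+1)^n$ arms, and $\zeta=\rho^2$. Together with \eqref{eq:rho}, this gives
\[
\E R_T\le1+6n^{5/4}\sqrt T+Cn\sqrt{T\lambda}+C\gamma^{-C_0}n^{5/4}\sqrt T\,\lambda^2 ,
\]
which proves part 1.

Part 2 follows by substituting the value of $\gamma$ from Theorem~\ref{thm:smooth} and enlarging $C$. The event in that theorem does not depend on $T$.\qed

\end{document}
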